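# Completely Uncoupled Learning Dynamics with $t^{-1/2+o(1)}$ Last-Iterate Convergence in Every Finite Game under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast players can reach a Nash equilibrium when each sees only her own actions and noisy rewards, and does not even know how many other players there are. We give a single learning rule under which, in every finite general-sum game, almost surely, the mixed strategies converge to a Nash equilibrium and the equilibrium gap is at most $t^{-1/2+o(1)}$ in all but finitely many rounds. No genericity assumption is needed. The exponent does not depend on the number of players, and even a central planner who sees all actions and rewards cannot improve it. We also show that the exceptional rounds cannot be removed. The rule follows a path of log-barrier equilibria by a decentralized form of Gaussian elimination, whose pivots are cycles of players who signal through small perturbations of their strategies.

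## 1 INTRODUCTION

A basic question about learning in games is whether players who know nothing about one another can learn to play a Nash equilibrium. Hart and Mas-Colell (2003) ruled this out for a natural class of deterministic dynamics. Foster and Young (2006) showed that randomized *regret testing* succeeds in two-player games, even when each player sees only her own payoffs. Germano and Lugosi (2007) obtained almost sure convergence for any number of players, provided that the game is generic. These rules rely on random search, so their speed deteriorates with the dimension of the strategy space.

Much more is known about rates in two-player zero-sum games. Under bandit feedback, the last-iterate rate has been improved from $t^{-1/8}$ (Cai et al., 2023) to $t^{-1/5}$ (Cai et al., 2025) and $t^{-1/4}$ (Fiegel et al., 2026). The statistical rate $t^{-1/2}$ has been reached when players also observe their opponent's actions (Hait et al., 2026; Zhang, 2026).

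General games with unobserved actions look much harder. The information that determines a player's equilibrium strategy lies in the payoffs of others, and it can reach her only through her own rewards. Play that stays close to equilibrium leaves little room for signaling. In a degenerate game, the approximate equilibria may also form a thin curved tube, along which several players must move in step. We therefore ask:

> *Can players who observe nothing but their own actions and rewards converge to a Nash equilibrium at the statistical rate, in every finite game?*

### 1.1 Problem Setting

There are $N$ players. Player $i$ has $A_i\ge2$ actions and a mean utility $u_i:\prod_j[A_j]\to[0,1]$, extended multilinearly to mixed strategies. In round $t$ she chooses a mixed strategy $x_{i,t}$ and independently draws an action $a_{i,t}\sim x_{i,t}$. She observes a reward $r_{i,t}\in[0,1]$ whose conditional mean, given the past and the action profile $a_t$, is $u_i(a_t)$. Noiseless rewards are a special case.

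A rule is *completely uncoupled* if $x_{i,t}$ depends only on $A_i$, on the player's own past actions and rewards, and on her private randomness. We measure a profile by
$$\mathrm{Gap}(x)=\max_{i}\max_{b\in[A_i]}\big(u_i(b,x_{-i})-u_i(x)\big),$$
which vanishes exactly at Nash equilibria. All our guarantees concern the profile $x_t$ actually played, including any exploration.

### 1.2 Contributions

We construct one completely uncoupled rule such that, in every finite game, almost surely, $x_t$ converges to a Nash equilibrium and
$$\mathrm{Gap}(x_t)\le t^{-1/2}(\ln t)^{O(\ln\ln t)}\quad\text{for all but finitely many }t$$
(Theorem 2.3). Two lower bounds complement this result. No procedure, even a centralized one, achieves $o(t^{-1/2})$ in all $2\times2$ zero-sum games (Proposition 4.1). If no exceptional rounds are allowed, completely uncoupled rules can guarantee only an exponent of $O(1/N)$ (Proposition 4.2). Thus the lack of observations is costly in the worst case over time, but it costs nothing in the eventual exponent.

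The main step is to follow the solution of an unknown, badly conditioned polynomial system, when each player controls some of the variables and observes some of the equations. We show that the Jacobian can always be eliminated in blocks that are asymptotically scaled cyclic permutations. Within such a block, players invert the Jacobian by passing their observations around the cycle. Each block runs on its own time scale and anticipates the slower blocks by polynomial extrapolation.

### 1.3 Related Work

The closest results are those of Foster and Young (2006) and Germano and Lugosi (2007), from whom we take the pattern of testing and restarting. Babichenko (2012) studies completely uncoupled rules with finite memory. Yongacoglu et al. (2024) show that every finite game has paths to equilibrium along which satisfied players do not move. The zero-sum results above have polynomial constants and no exceptional rounds, so they are not implied by ours. The lower bound of Fiegel et al. (2025) is uniform over games and does not apply to eventual guarantees.

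Several of our ingredients are classical. Log-barrier equilibria go back to Harsanyi (1973), and predictor–corrector continuation is described by Allgower and Georg (1990). Nested time scales appear in Fisher and Fuller (1958) and Leslie and Collins (2003). Toonsi and Shamma (2023) use decentralized control to obtain game-dependent dynamics that converge locally. Transmitting payoff information through play appears in Hart and Mansour (2010) and Boursier and Perchet (2019). Maiti et al. (2026) estimate utilities by differencing perturbed and unperturbed plays around fixed base strategies. Our corrector uses such differences to carry messages.

## 2 ALGORITHM WITH OPTIMAL LAST-ITERATE EXPONENT

The rule runs in phases $k=3,4,\dots$ with parameters
$$\tau_k=e^{-\sqrt k},\qquad B_k=\lceil k^7\tau_{k+1}^{-2}\rceil,\qquad \beta_k=\lfloor(\ln k)^{1/4}\rfloor,\qquad D_k=\beta_k^2+\beta_k .$$
A *block* consists of $B_k$ rounds in which no player changes her strategy.

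> **Algorithm 1** (for player $i$)
>
> Draw a private *target* $w_i^*$ uniformly from the simplex over $[A_i]$. Start with the uniform strategy, band $1$ and default settings (Section 2.2).
>
> For each phase $k=3,4,\dots$:
> 1. Become *calm*.
> 2. For each leaf of the schedule, update the strategy if still calm (Section 2.2), and then run a test (Section 2.1). A test may make the player *alarmed* for the rest of the phase.
> 3. For $k^2$ more blocks, keep playing the current strategy if calm, and run the search if alarmed (Section 2.3).

### 2.1 Score, estimator and test

A *coordinate* is a pair $(i,b)$ with $b<A_i$, and $n$ is the number of coordinates. Profiles form a polytope $\Delta\subset\mathbb R^n$, which also contains $w^*$. We identify a set of players with the set of their coordinates and write $\|\cdot\|$ for the maximum norm. For $\tau>0$, define the *score*
$$R_{i,b}(\tau,x)=x_i(b)\Big(1+\frac{u_i(x)-u_i(b,x_{-i})}{\tau}\Big).$$
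The players try to keep $R(\tau,x)$ close to $w^*$ while $\tau$ decreases.

**Lemma 2.1.** *(a) If $x\in\Delta$ and $R(\tau,x)\in\operatorname{int}\Delta$, then $\mathrm{Gap}(x)<\tau$. (b) For any $w\in\operatorname{int}\Delta$, any set $S$ of players and any strategies $x_{S^c}$, there are strategies $x_S$ with $R_S(\tau,x)=w_S$.*

*Proof.* (a) The formula also defines $R_{i,A_i}$, and the $A_i$ scores of player $i$ sum to one. Hence all of them are positive, which gives $u_i(b,x_{-i})-u_i(x)<\tau$.

(b) The maximizer of $u_i(x)+\tau\sum_{b\le A_i}w_{i,b}\ln x_i(b)$ over $x_i$ is unique and continuous in $x_{-i}$. Brouwer's theorem gives a fixed point for the players in $S$. Its first-order conditions read $u_i(b,x_{-i})+\tau w_{i,b}/x_i(b)=u_i(x)+\tau$. ∎

From one block, a player forms the unbiased estimate
$$\widehat R_{i,b}=x_i(b)+\frac1{\tau B_k}\sum_t r_{i,t}\big(x_i(b)-\mathbf 1\{a_{i,t}=b\}\big).$$

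A *test* has $k$ stages of $k$ blocks each. Before it begins, any player whose coordinates do not define a mixed strategy becomes alarmed. In each block, calm players use their current strategies, and each alarmed player uses a fresh uniformly random pure action. A calm player becomes alarmed after a block of stage $j$ if
$$\|\widehat R_i-w_i^*\|>k^{-1}+3jk^{-3}.$$
The *reading* of a coordinate is its entry of $\widehat R_i-w_i^*$ in the last block of the test.

For the analysis, imagine that calm players also draw the random actions. Call a phase *typical* if:

- every estimated score has error at most $k^{-3}$;
- every block average of rewards has error at most $\tau_{k+1}k^{-3}$;
- in every stage, each pure profile occurs among the random actions.

**Lemma 2.2.** *Let $k$ be large and the phase typical. If $U$ is the set of calm players at the end of a test, then $\|R_U(\tau,x_U,y)-w_U^*\|\le2/k$ for all strategies $y$ of the other players.*

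*Proof.* In some stage $j\le N+1$, nobody becomes alarmed. Every pure profile $y$ of the alarmed players is tried in that stage, so the true deviations are at most $k^{-1}+(3j+1)k^{-3}$. By multilinearity, the same holds for mixed $y$. All later estimates are then below the later thresholds, so the calm set does not change again. ∎

### 2.2 Schedule and strategy updates

**The schedule.** Step 2 of a phase is a single *slot* of level $0$. Every slot has a parameter that runs from $0$ to $1$. In the level-$0$ slot, $\tau$ moves affinely from $\tau_k$ to $\tau_{k+1}$. For $1\le q\le D_k$, define the *nodes* of level $q$ by
$$s_l=(1+k^{-2q}/4)^{\,l-L_q}\quad(0\le l\le L_q),\qquad L_q=8k^{2q+1},\qquad s_{-1}=0 .$$
Note that $s_0\le e^{-k}$.

Each slot of level $q-1$ is divided into slots of level $q$ as follows. For $l=0,\dots,L_q$, there is one *advance slot*, in which the parent's parameter moves affinely from $s_{l-1}$ to $s_l$. It is followed by a *pause* of $k$ slots, in which the parent's parameter stays at $s_l$.

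Slots of level $D_k$ are *leaves*. The continuous motion is only bookkeeping: the game is played in the tests at the ends of leaves. A phase has $k^{O(D_k^2)}=\exp(O(\ln^2k))$ blocks. By Hoeffding's inequality and a union bound, it is therefore typical with conditional probability $1-e^{-\Omega(k)}$, whatever the past.

Let $Z_l=[0,s_0]\cup\{s_1,\dots,s_l\}$. For $l\ge1$, $s\in[s_{l-1},s_l]$ and any polynomial $f$ of degree at most $k^q$,
$$\max_{[0,s]}|f|\le2\max_{Z_{l-1}}|f| . \tag{1}$$
Indeed, every point of $[0,s]$ is within $sk^{-2q}/4$ of $Z_{l-1}$, and Markov's inequality gives $|f'|\le 2k^{2q}s^{-1}\max_{[0,s]}|f|$.

**Settings.** Each player stores an integer *band* $\beta$. Each of her coordinates stores a *setting* $(o,c,\gamma,v)$, where $o\le\beta$ and $c$ are positive integers, and $\gamma,v$ are rationals with $|\gamma|\le\beta$ and $v\ge0$. The default is $(1,1,0,0)$. The coordinate has *level* $q=\beta^2+o$ and *gain* $g=\gamma\tau_k^v$. Within each slot of level $q-1$, it moves as follows.

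**Predictor.** In advance slot $0$, it stays still. Let $m_j$ be its value at the end of the pause at node $s_j$. Before advance slot $l\ge1$, it computes the best uniform fit $f$ on $Z_{l-1}$, of degree at most $k^q$, to the data $m_0$ on $[0,s_0]$ and $m_j$ at $s_j$. It then follows $f(s)-f(s_{l-1})+m_{l-1}$, where $s$ is the parent's parameter.

**Corrector.** In a pause, it performs $\lfloor k/c\rfloor$ *relays* of $c$ slots each, and then stays still. Suppose that a relay starts at value $x^0$ with latest reading $\hat y^0$, and set $\zeta^1=\hat y^0$.

- In slot $j<c$, it moves affinely to $x^0+g\zeta^j$, takes the reading $\hat y^j$ at the end of the slot, and sets $\zeta^{j+1}=\hat y^j-\hat y^0$.
- In slot $c$, it moves affinely to $x^0-g\zeta^c$.

A coordinate of level $q$ thus moves continuously. In any slot of level at least $q$, it follows a polynomial of degree at most $k^q$ in that slot's parameter.

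These polynomials are bounded by $5$ on $[0,1]$, whatever the setting. For the predictor, the data lie in $[0,1]$ and the fitting error is at most $1/2$, so this follows from (1) applied to $f-1/2$. For the corrector, it follows from $|g|\le k$ and $|\zeta^j|\le4/k$.

### 2.3 Search after an alarm

An alarmed player draws a *guess* from a fixed distribution with full support on the countable set of objects of the following form:

- a list of action counts for the alarmed players, and her own position in the list;
- a directed graph $H$ on the list, in which each edge $j\to i$ is labeled by two pure profiles that differ only in the action of $j$;
- a positive integer *rank* for each strongly connected component of $H$;
- a setting for each of her coordinates.

She then acts as if all alarmed players had made matching guesses.

1. They play each of their pure profiles for one block. Player $i$ builds a table $\tilde u_i$ from her average rewards, using only the profiles in which everyone except herself and her parents in $H$ plays action $1$. The table depends only on her own and her parents' actions. She rounds it and her target to $k$ bits.
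2. They forward these data to all descendants in $H$, one bit per block, in an order determined by the list and the graph. To send a bit along $j\to i$, player $j$ selects one of the two profiles on that edge. Player $i$ decodes it by the nearer of her two averages from step 1.
3. Each player processes, in topological order, her own component and those of her ancestors. For each one, she solves the equations "score equals target" at $\tau=\tau_{k+1}$, using the rounded data and the strategies already selected. Among the real solutions with invertible Jacobian, she selects the one with the guessed lexicographic rank.

She adopts the resulting strategy, the band $\beta_k$ and the guessed settings. If an instruction cannot be carried out, time runs out, or the output is inadmissible, she adopts the uniform strategy, the band $\beta_k$ and default settings. In unused blocks she plays action $1$.

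### 2.4 Main result

**Theorem 2.3.** *There is an absolute constant $C$ such that the following holds in every finite game. If all players run Algorithm 1, then almost surely $x_t$ converges to a Nash equilibrium and, for all but finitely many $t$,*
$$\mathrm{Gap}(x_t)\le t^{-1/2}\exp\big(C(\ln\ln t)^2\big).$$

## 3 TECHNICAL DETAILS FOR THE MAIN RESULT

We first describe the solutions of $R(\tau,x)=w$ for small $\tau$ and identify the correct settings. We then show that players with correct settings are never the first to raise an alarm. Finally, we show that each alarm has a fixed chance of enlarging the set of such players. The proofs of Lemmas 3.1–3.3 are in the appendix.

Fix the game, and let $\mathbb F$ be the real closure of the field generated by its mean utilities. Call a set or function *definable* if it is semialgebraic with coefficients in $\mathbb F$. Since $\mathbb F$ is countable, almost surely no nonzero polynomial over $\mathbb F$ vanishes at $w^*$. We condition on such a $w^*$. From now on, constants and the meaning of "large $k$" depend only on the game and on $w^*$.

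A *box* is a set $(0,\bar\tau)\times W$, where $\bar\tau$ is rational and $W\subset\operatorname{int}\Delta$ is an open rectangle with rational corners that contains $w^*$. Limits of functions on a box are taken as $(\tau,w)\to(0,w^*)$.

**Lemma 3.1 (Branches).** *(a) A definable function on a box either vanishes on a smaller box or equals $(\gamma+o(1))\tau^v$, with $\gamma\ne0$ and $v\in\mathbb Q$.*

*(b) Over a small enough box, the solutions $x\in\Delta$ of $R(\tau,x)=w$ are given by finitely many definable $C^2$ maps $X(\tau,w)$, called branches. On each branch, $J=D_xR(\tau,X(\tau,w))$ is invertible and $J^{-1}=O(1)$.*

Fix a branch $X$. For distinct players, draw an edge $j\to i$ if the block $J_{ij}$ does not tend to zero. *Components* are the strongly connected components of this graph. A set of players is *closed* if no edge leaves it. For a set $U$ of players, let
$$\mathrm{osc}_U(\tau,w)=\max_y\|R_U(\tau,X_U(\tau,w),y)-w_U\|,$$
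where $y$ ranges over the strategies of $U^c$.

Call $U$ *autonomous* if $\mathrm{osc}_U\to0$. By Lemma 3.1(a), $\mathrm{osc}_U=O(\tau^v)$ for some $v>0$ in that case, and otherwise $\mathrm{osc}_U$ is bounded away from zero on a small box. The complement of an autonomous set is closed, because by multilinearity each entry of $J_{UU^c}$ is at most $2\,\mathrm{osc}_U$ in absolute value.

Call a set $E$ of coordinates *stable* if $\|Jd\|=O(\|(Jd)_E\|)$ for all $d$ supported on $E$. Then $J_{EE}^{-1}$ exists and is $O(1)$, and
$$\chi_E(\tau,w)=\big(\tau,\;w_E,\;X_{E^c}(\tau,w)\big)$$
is a local diffeomorphism.

For small $h\in\mathbb R^E$, we can *slide $w$ in $E$ by $h$*: we solve $\dot w=J_{\cdot E}J_{EE}^{-1}h$ for unit time at fixed $\tau$. Sliding adds $h$ to $w_E$, keeps $X_{E^c}$ fixed, and moves $w$ by $O(\|h\|)$. Its result is continuous in $(\tau,w,h)$.

**Lemma 3.2 (Elimination by cycles).** *Closed sets are stable. The coordinates of each component $V$ can be partitioned into an ordered list of sets, called cycles. Each cycle $C$ has a cyclic permutation matrix $P$ and a matrix $\Gamma(\tau)=\mathrm{diag}(\gamma_a\tau^{v_a})_{a\in C}$, with rational $\gamma_a\neq0$ and $v_a\ge0$, such that the following holds.*

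*Let $E_0$ be a closed set disjoint from $V$ such that $E_0\cup V$ is closed. Let $E$ be the union of $E_0$, $C$ and the earlier cycles of $V$. Then $E$ is stable. Moreover, on a small box, every $d$ supported on $E$ with $(Jd)_{E\setminus C}=0$ satisfies*
$$\|\Gamma(\tau)^{-1}d_C-P^{-1}(Jd)_C\|\le\tfrac1{50n}\|(Jd)_C\|. \tag{2}$$

Number all cycles $1,2,\dots$, component by component in topological order, with ancestors first. Within a component, give later cycles smaller numbers. The *correct setting* of a coordinate $a\in C$ is $(\text{number of }C,\ |C|,\ \gamma_a,\ v_a)$.

**Lemma 3.3 (Predictability).** *Let $E$ be stable, let $\psi$ be a coordinate of $w$ or of $X$, and let $k$ be large. Consider a continuous path $(\tau(s),w(s))$, $s\in[0,s^*]\subseteq[0,1]$, with $\tau(s)\in[\tau_{k+1},\tau_k]$ and $\|w(s)-w^*\|\le k^{-1/2}$. Suppose that its image under $\chi_E$ is given by polynomials of degree at most $d$ that are bounded by $5$ on $[0,1]$, where $1\le d\le k^{D_k}$.*

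*Then, along the path, $\psi$ is within $e^{-k/2}$ of a polynomial of degree at most $kd$, and it varies by at most $e^{-k/2}$ while $s\le e^{-k}$.*

Fix a large integer $\bar\beta$, and consider phases with $\beta_k\ge\bar\beta$. For a closed set $G$, say that phase $k$ is *regular for $(X,G)$* if the following hold at its start:

- **(R1)** $x=X(\tau_k,w)$, where $\|w-w^*\|\le3/k$ and $\|w_G-w_G^*\|\le k^{-2}$.
- **(R2)** The players in $G$ have correct settings and bands at least $\bar\beta$, and their bands do not decrease along edges.
- **(R3)** The other players have bands below $\bar\beta$. Their settings are arbitrary.

No constant below depends on $\bar\beta$.

**Lemma 3.4 (Tracking).** *Let phase $k$ be typical and regular for $(X,G)$, with $k$ large, and let $U$ be autonomous. Consider a leaf such that no player in $U$ was alarmed at an earlier leaf. At the end of this leaf, $x_U=X_U(\tau,w)$ for some $w$ with*
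$$\|w-w^*\|\le10/k,\qquad \|w_{G\cap U}-w^*_{G\cap U}\|=O(k^{-2}).$$
*At the last leaf of the phase, the second bound improves to $O(k^{-3})$.*

*Proof.* Let time run continuously through the leaves, up to the end of the given one. Starting from (R1), define a continuous path $w$ by freezing $w_{U^c}$ and requiring $X_U(\tau,w)=x_U$. Since $U^c$ is stable, this path continues at least until $\|w-w^*\|$ first equals $10/k$. We derive bounds up to and including that time, and they will show that it never comes.

By autonomy, every estimated score of a player in $U$ is within $2k^{-3}$ of the corresponding entry of $w$, whatever $U^c$ actually plays.

*Step 1: ideal positions.* List the cycles in $G\cap U$ by decreasing level as $C_1,\dots,C_r$, and put $E_p=U^c\cup C_1\cup\dots\cup C_p$. By (R2), every strict descendant of a listed component is listed earlier or lies in $U^c$. Hence Lemma 3.2 applies to each $E_p$.

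Set $w^0=w$ and $y_p=w^{p-1}_{C_p}-w^*_{C_p}$. Obtain $w^p$ by sliding $w^{p-1}$ in $E_p$ by $-y_p$, extended by zero. Then:

- $\|w^p-w^{p-1}\|=O(\|y_p\|)$ and $\|w^p-w^*\|=O(1/k)$;
- $w^p_{E_p}$ is constant in time;
- $X_{E_p^c}(\tau,w^p)=x_{E_p^c}$.

Define the ideal position and the normalized error of $C_p$ by
$$\phi_p=X_{C_p}(\tau,w^p),\qquad z_p=\Gamma_p(\tau_k)^{-1}(x_{C_p}-\phi_p).$$
Integrating (2) along the slide, and using $\tau_{k+1}/\tau_k\to1$, gives $\|z_p-P_p^{-1}y_p\|\le\|y_p\|/(40n)$. Therefore
$$\|y_p-P_pz_p\|\le\|z_p\|/(20n). \tag{3}$$

Let $q$ be the level of $C_p$. All coordinates outside $E_p$ have smaller levels. So within a slot of level $q-1$, the point $\chi_{E_p}(\tau,w^p)$ is a polynomial of degree at most $k^{q-1}$ in the slot's parameter $s$. Since $\chi_{E_p}$ is locally injective, $w^p$ is constant while $s$ is constant. Thus $w^p$ is a continuous function of $s$, and Lemma 3.3 applies to it.

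*Step 2: the corrector.* We show by induction on $p$ that $z_p=O(k^{-3})$ at the end of every pause of level $q$. The cycle $C_p$ takes its readings at the ends of level-$q$ slots. At these times every deeper level has just completed a pause, so $\|w-w^{p-1}\|=O(k^{-3})$. By (3), the vector of readings satisfies
$$\|\hat y-P_pz_p\|\le\|z_p\|/(20n)+\nu,\qquad \nu=O(k^{-3}).$$

Consider a relay that starts at $z_p=z$. Put $c=|C_p|$ and $Q=3(\|z\|+c\nu)$. During the relay $\phi_p$ is constant, and the positions visited are $z+\zeta^j$. Suppose that those visited so far have norm at most $Q$. Then $\zeta^j$ differs from $P_p^jz$ by at most $2c$ reading errors, so
$$\|\zeta^j-P_p^jz\|\le 2c\big(Q/(20n)+\nu\big)\le0.3\|z\|+2.3c\nu .$$
Hence the next position also has norm at most $Q$. Since $P_p^c=I$, the final position $z-\zeta^c$ has norm at most $\|z\|/2+3c\nu$.

After $\lfloor k/c\rfloor$ relays, the error is therefore $O(k^{-3})$. Throughout the pause, it is at most a constant times its initial size, plus $O(k^{-3})$.

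*Step 3: the predictor.* Take a coordinate of $C_p$ with gain $g$. Since $|g|\ge e^{-O(\sqrt k)}$, we have $e^{-k/2}\le k^{-3}|g|$.

In advance slot $l\ge1$, at parameter $s$, let $f^*$ be the polynomial that Lemma 3.3 provides for this coordinate of $\phi_p$ on $[0,s]$. It has degree at most $k^q$. By Step 2 and Lemma 3.3, the data on $Z_{l-1}$ are within $O(k^{-3}|g|)$ of $f^*$. The same then holds for the best fit $f$, and (1) extends the bound on $f-f^*$ to $[0,s]$. Hence $z_p=O(k^{-3})$ in this slot.

In advance slot $0$, Lemma 3.3 shows that $z_p$ changes by at most $k^{-3}$. At the start of the phase, (R1) gives $z_p=O(k^{-2})$. We conclude that $z_p=O(k^{-2})$ at all times, and so
$$\|w-w^r\|=O(k^{-2}). \tag{4}$$
At the end of the last leaf, every level has just completed a pause, and (4) holds with $O(k^{-3})$. Since $w^r$ agrees with $w^*$ on $G\cap U$, this proves the claims about $G\cap U$.

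*Step 4: the remaining coordinates.* The coordinates in $U^c$ are frozen. Let $a\in U\setminus G$ and $q=\bar\beta^2$. By (R3), all coordinates outside $E_r$ have levels below $q$. As in Step 1, Lemma 3.3 applies to $w^r_a$ within each slot of level $q-1$.

At the start of that slot, and at each level-$q$ node already passed, (R1) or Lemma 2.2 gives $|w_a-w_a^*|\le3/k$. Apply (1) to the polynomial that approximates $w^r_a-w_a^*$, and use (4). This gives $|w_a-w_a^*|\le6/k+O(k^{-2})$ at the current time. Hence $\|w-w^*\|$ never reaches $10/k$. ∎

**Lemma 3.5 (Search).** *Let $k$ be large. Suppose that after the last test of phase $k$, the alarmed set $S$ is nonempty, $U=S^c$ is autonomous, and $x_U=X_U(\tau_{k+1},w)$ with $\|w-w^*\|\le10/k$.*

*Then there is a profile of guesses, taken from a finite set that does not depend on $k$, with the following effect if the phase is typical. The players in $S$ obtain correct settings, and the new strategy profile is $X(\tau_{k+1},w')$, where $w'_S=w_S^*+O(k^{-3})$ and $w'_U=w_U+O(k^{-3})$.*

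*Proof.* Put $\sigma=\tau_{k+1}k^{-3}$. Let the guesses list $S$ correctly and contain the correct settings. Let $H$ contain $j\to i$ when some change of $j$'s action in a pure profile of $S$ changes $u_i(\cdot,x_U)$ by more than $4\sigma$, and label the edge with such a pair of profiles. All bits are then decoded correctly, the search needs $O(k)$ blocks, and each table is within $O(\sigma)$ of $u_i(\cdot,x_U)$.

The equations solved in the search therefore have the form
$$R_S(\tau_{k+1},x_U,x_S)-w_S^*+\epsilon(x_S)=0,$$
where $\epsilon$ is a polynomial map with coefficients $O(k^{-3})$. Sliding in the closed set $S$ gives a continuous map $Y$ on $\{\|h\|\le k^{-2}\}$ such that $(x_U,Y(h))$ lies on the branch and has $R_S=w_S^*+h$. By Brouwer's theorem, $h=-\epsilon(Y(h))$ has a solution, and it satisfies $h=O(k^{-3})$.

At this solution, the Jacobian $J_{SS}+O(k^{-3})$ is invertible. It is block triangular with respect to the components of $H$, so each diagonal block is invertible too. Suitable ranks therefore select this solution, and by Bézout's theorem they are at most $(N+1)^n$. The bound on $w'_U$ follows from autonomy. ∎

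We can now prove Theorem 2.3.

**One regular phase.** Let phase $k$ be typical and regular for $(X,G)$. If there is no alarm, Lemmas 2.2 and 3.4, with $U$ the set of all players, show that phase $k+1$ is regular for $(X,G)$.

Otherwise, let $S$ be the final alarmed set. At the first leaf with an alarm, Lemma 3.4 shows that all strategies are valid and that the scores of $G$ are within $O(k^{-2})$ of their targets. The first alarm is therefore raised outside $G$, so $S\not\subseteq G$.

We claim that the calm set is autonomous after every test. Suppose that it is autonomous before a given leaf. By Lemma 3.4, its strategies at that leaf agree with $X(\tau,w)$ for some $w$ within $10/k$ of $w^*$. By Lemma 2.2, the new calm set $U'$ has $\mathrm{osc}_{U'}(\tau,w)\le12/k$. For large $k$ this forces $U'$ to be autonomous, which proves the claim.

Now apply Lemma 3.4 to $S^c$ at the last leaf, and then Lemma 3.5. With the right guesses, phase $k+1$ is regular for $(X,G\cup S)$. Condition (R1) follows from these two lemmas and Lemma 2.2. Condition (R2) persists because $S$ is closed and receives the largest band.

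**Finitely many alarms.** Let $k_0$ be the first phase with $\beta_{k_0}=\bar\beta$. At its start, all bands are below $\bar\beta$. Suppose that all phases from $k_0$ on are typical, and consider the first of them with an alarm, if there is one. Call it phase $k$, and let $S$ be its final alarmed set.

By Lemma 2.1(b), we can complete $x_{S^c}$ to a profile with $R_S=w_S^*$ at $\tau_{k+1}$. By Lemma 2.2, the score of this profile is within $2/k$ of $w^*$. It therefore lies on some branch $X$, and $S^c$ is autonomous for $X$ as above. With the guesses of Lemma 3.5, the next phase is regular for $(X,S)$.

Each further search with the right guesses strictly enlarges $G$. So if the first $N$ searches from phase $k_0$ on use the right guesses, there are at most $N$ of them. Guesses are drawn afresh, and the right ones lie in a fixed finite set. Each search therefore uses them with conditional probability at least some constant $\pi>0$. It follows that
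$$\Pr(\text{finitely many alarms}\mid\text{history before phase }k_0)\ \ge\ \pi^N-\sum_{k\ge k_0}e^{-\Omega(k)} .$$
Let $\bar\beta\to\infty$. By Lévy's zero–one law, the left side converges almost surely to the indicator of the event. That indicator must equal one.

**The rate.** By the Borel–Cantelli lemma, almost surely all late phases are typical as well as free of alarms. In such a phase $k$, Lemma 2.2 shows that every profile played has a score within $2/k$ of $w^*$, for some $\tau\le\tau_k$. By Lemma 2.1(a), its gap is below $\tau_k$. For a round $t$ in phase $k\geq4$, counting blocks gives
$$\tau_k^{-2}\le t\le\tau_k^{-2}\exp(O(\ln^2k)),$$
with an absolute constant. The first inequality gives $k\le\ln^2t$, and the second then gives the stated bound.

**Convergence.** Choose $\bar\beta$ so large that all phases from $k_0-1$ on are typical and free of alarms. Then phase $k_0$ is regular for $(X,\emptyset)$ for some branch $X$, and so are all later phases. By Lemma 3.4, every later profile equals $X(\tau,w)$ with $(\tau,w)\to(0,w^*)$. The bounded definable map $X$ has a limit by Lemma 3.1(a). This limit has gap zero. ∎

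## 4 OPTIMALITY OF THE GUARANTEE

We first show that the exponent cannot be improved. Let $\mathcal G_\theta$ be the two-player game with actions $a,b\in\{0,1\}$ and rewards
$$r_1=\tfrac12+(a-\tfrac12)(b-\xi_t),\qquad r_2=1-r_1,$$
where the $\xi_t$ are independent Bernoulli variables with mean $\theta$.

**Proposition 4.1.** *Take any procedure, even one that sees all actions and rewards and controls both players. For almost every $\theta\in[1/3,2/3]$, the event $\sqrt t\,\mathrm{Gap}(x_t)\to0$ has probability zero in $\mathcal G_\theta$.*

*Proof.* Let $q_t$ be the probability of $b=1$. The two players' best deviation gains sum to at least $|q_t-\theta|/2$, so $\mathrm{Gap}(x_t)\ge|q_t-\theta|/4$.

Draw $\theta$ uniformly. Since $q_t$ is a function of $\xi_1,\dots,\xi_t$ and independent randomness,
$$\Pr(|q_t-\theta|\le r)\le6r\sum_{j=0}^t\max_{\theta\in[1/3,2/3]}\binom tj\theta^j(1-\theta)^{t-j}=O(r\sqrt t).$$
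Thus $\Pr(\sqrt t\,\mathrm{Gap}(x_t)\le\varepsilon)=O(\varepsilon)$ for all $t$. Apply Fatou's lemma and let $\varepsilon\to0$. ∎

Next we show that exceptional rounds are necessary.

**Proposition 4.2.** *Let $N=3m+1$ and $\delta<1/2$, and let $\varepsilon_t>0$ satisfy $\sum_t\varepsilon_t^m<\infty$. No completely uncoupled rules ensure*
$$\Pr\big(\mathrm{Gap}(x_t)\le\varepsilon_t\text{ for all }t\big)\ge1-\delta$$
*in every $N$-player game with two actions per player.*

*Proof.* Let the actions be $0$ and $1$, and let $p_{j,t}$ be the probability that player $j$ plays $1$. Consider the following games.

- Player $1$ has Bernoulli rewards, with mean $1/2$ for action $0$ and mean $1/2\pm\eta$ for action $1$.
- Player $j\in\{2,\dots,3m\}$ receives $a_{j-1}$ for action $1$ and $\theta_j$ for action $0$. The $\theta_j$ are drawn independently and uniformly from $[1/3,2/3]$.
- Player $N$ receives $1$ if she matches the majority action $M_t$ of players $m+2,\dots,3m$, and $0$ otherwise.

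Suppose that $\mathrm{Gap}(x_t)\le\varepsilon_t<1/48$, and let $2\le j\le3m$. If $p_{j,t}\in[1/4,3/4]$, then $|p_{j-1,t}-\theta_j|\le4\varepsilon_t$, and so $p_{j-1,t}\in[1/4,3/4]$. If $p_{j-1,t}\notin[1/4,3/4]$, then $p_{j,t}$ is within $12\varepsilon_t$ of the integer nearest to $p_{j-1,t}$.

The play of players $1,\dots,j-1$ does not depend on $\theta_j$. Hence the probability that $|p_{j-1,t}-\theta_j|\le4\varepsilon_t$ for all $2\le j\le m+1$ is at most $(24\varepsilon_t)^m$.

Outside this event, the gap bound makes each of the players $m+2,\dots,3m$ choose one common action with probability at least $1-12\varepsilon_t$. The majority differs from that action with probability at most $(48\varepsilon_t)^m$. For large $t$, the gap bound also forces that action to be $\mathrm{round}(p_{N,t})$.

Suppose that the guarantee holds, and put $\kappa=(1-2\delta)/4$. By summability, there is a $t_0$, independent of $\eta$, such that with probability at least $1-\delta-\kappa$ all gap bounds hold and $M_t=\mathrm{round}(p_{N,t})$ for all $t>t_0$. On this event, all of player $N$'s strategies are determined by her first $t_0$ observations and her private randomness.

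For small $\eta$, couple the two signs so that they share the thresholds and all private randomness, and their first $t_0$ rounds agree with probability at least $1-\kappa$. Since $2\delta+3\kappa<1$, with positive probability the gap bounds hold under both signs and the two sequences $p_{N,t}$ coincide. But a vanishing gap forces $p_{N,t}\to1$ under one sign and $p_{N,t}\to0$ under the other. ∎

## 5 CONCLUSION

Completely uncoupled players can converge to a Nash equilibrium in every finite game with eventual exponent $1/2$, which a central planner cannot beat. This is a statement about what the information structure permits. The rule assumes that all players start in the same round, its search solves polynomial systems, and we do not bound the time of its last alarm.

Three questions remain. Can the factor $(\ln t)^{O(\ln\ln t)}$ be reduced to a fixed power of $\ln t$? Is the same rate possible without a common clock? And does it extend to Markov games?

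## Supplementary Material

### A Proof of Lemma 3.1

We use the following standard facts (Bochnak et al., 1998).

- Definability is preserved by first-order formulas, and definable maps do not increase dimension.
- A definable set with empty interior lies in the zero set of a nonzero polynomial over $\mathbb F$.
- A definable function is continuous outside such a set.
- A definable set has a finite cylindrical decomposition into definable $C^2$ cells.

(a) For a nonzero polynomial over $\mathbb F$, factor out the lowest power of $\tau$. Its coefficient does not vanish at $w^*$, so the claim holds. In particular, small boxes avoid any given definable set with empty interior.

It follows that, on a small box, a definable function $f$ is continuous and either identically zero or nowhere zero. Consider the second case. The graph of $f$ has empty interior, so $f$ satisfies a nontrivial relation $\sum_la_l(\tau,w)f^l=0$. Each nonzero coefficient is $(\gamma_l+o(1))\tau^{v_l}$.

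At each point, the two largest terms of the relation are within a constant factor of each other. Thus $|f|=\Theta(\tau^v)$ for one of finitely many rationals $v$. By continuity and connectedness, $v$ is constant on a small box.

Substitute $f=\tau^v\tilde f$ and divide the relation by its lowest power of $\tau$. Every cluster value of $\tilde f$ is then a nonzero root of a fixed nonzero polynomial. By connectedness again, there is only one cluster value.

(b) The set of solutions $(\tau,w,x)$ is parametrized by $(\tau,x)$, so its dimension is at most $n+1$. Decompose it cylindrically over $(\tau,w)$. A small box lies in one open base cell. By the dimension bound, all solution cells above that cell are graphs.

Differentiating $R(\tau,X(\tau,w))=w$ gives $J^{-1}=D_wX$. Suppose that an entry of $D_wX$ had a negative exponent in (a). Integrating it along a short fixed segment in $W$ and letting $\tau\to0$ would contradict the boundedness of $X$. ∎

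### B Proof of Lemma 3.2

Write $\rho=Jd$, so that $\|d\|=O(\|\rho\|)$. If $d$ is supported on a closed set, the entries of $\rho$ outside that set are $o(\|\rho\|)$. Hence closed sets are stable.

Put $M=J_{VV}$, and take $E_0$ as in the statement; the strict descendants of $V$ are one valid choice. For $d$ supported on $E_0\cup V$, the same reasoning gives
$$\rho_V=Md_V+o(\|\rho\|),\qquad\rho_{(E_0\cup V)^c}=o(\|\rho\|). \tag{5}$$
Given $d_V\ne0$, stability of $E_0$ lets us choose $d_{E_0}$ so that $\rho_{E_0}=0$. Since $\rho\ne0$, (5) forces $Md_V\ne0$. Thus $M$ is invertible on a small box.

We construct the cycles from $M$ alone, so that they do not depend on $E_0$. Let $F\subsetneq V$ be the union of the cycles found so far. Assume that $M_{FF}$ is invertible and $M_{VF}M_{FF}^{-1}=O(1)$, which is vacuous when $F$ is empty. With $T=V\setminus F$, the Schur complement
$$\Sigma=M_{TT}-M_{TF}M_{FF}^{-1}M_{FT}$$
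is invertible.

By Lemma 3.1(a), we can multiply each column $a$ of $\Sigma$ by a rational power $\tau^{v_a}$ so that it has a finite nonzero limit. Draw an arrow $a\to b$ if entry $b$ of that limit is nonzero. Every vertex has an outgoing arrow, so there is a directed cycle, possibly a loop.

Let $C$ be a shortest such cycle. There are no other arrows among its vertices, since any such arrow would create a shorter cycle. Suitable real constants $\gamma_a\ne0$ therefore give
$$\Sigma_{CC}\Gamma\to P,\qquad \Sigma_{TC}\Gamma=O(1),$$
where $P$ is a cyclic permutation matrix.

For $d_V$ supported on $F\cup C$ and $\mu=Md_V$, we have
$$\mu_T=M_{TF}M_{FF}^{-1}\mu_F+\Sigma_{TC}d_C .$$
The rows in $C$ yield
$$\Gamma^{-1}d_C=(P^{-1}+o(1))\mu_C+O(\|\mu_F\|). \tag{6}$$
Substituting back gives $\|\mu\|=O(\|\mu_{F\cup C}\|)$. Since $M$ is invertible, this is the induction hypothesis for $F\cup C$, and the construction continues.

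Now let $d$ be supported on $E=E_0\cup F\cup C$. The last bound and (5) give $\|\rho\|\le O(\|\rho_E\|)+o(\|\rho\|)$, so $E$ is stable. If also $\rho_{E\setminus C}=0$, then (5) and (6) give
$$\Gamma^{-1}d_C=P^{-1}\rho_C+o(\|\rho_C\|).$$
Here $\rho_C$ is arbitrary and $d=O(\|\rho_C\|)$, so $\Gamma$ is bounded and $v_a\ge0$. Replacing each $\gamma_a$ by a close enough rational gives (2). ∎

### C Proof of Lemma 3.3

We use two results of Bernstein (see Trefethen, 2013). Let $\mathcal E$ be the open Bernstein ellipse with parameter $\lambda>1$ around an interval.

- A polynomial of degree $m$ is bounded on $\mathcal E$ by $\lambda^m$ times its maximum modulus on the interval.
- A function that is holomorphic and bounded by $M$ on $\mathcal E$ is, on the interval, within $2M\lambda^{-m}/(\lambda-1)$ of a polynomial of degree $m$.

Locally, $\psi$ is a differentiable function of $\chi_E$. Its partial derivatives are definable functions of $(\tau,w)$, so by Lemma 3.1(a) they are at most $e^{O(\sqrt k)}$ in absolute value along the path. By Markov's inequality, the polynomial path has speed at most $10d^2$. Since $d\le\exp(O(\ln^2k))$, the variation of $\psi$ for $s\le e^{-k}$ is at most $e^{-k/2}$.

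The image of $(\chi_E,\psi)$ has dimension at most $n+1$ in $\mathbb R^{n+2}$. Hence $\Phi(\chi_E,\psi)=0$ for some nonzero squarefree polynomial $\Phi$ over $\mathbb F$. Since $\chi_E$ is an open map, $\Phi$ involves its last variable.

Let $\Lambda$ be either the leading coefficient or the discriminant of $\Phi$ in that variable. By openness again, $\Lambda\circ\chi_E$ does not vanish identically on any box. By Lemma 3.1(a) and $\tau_{k+1}/\tau_k\to1$, it equals $\gamma\tau_k^v(1+o(1))$ uniformly along the path, with $\gamma\ne0$.

Along the path, $\Lambda\circ\chi_E$ is also a polynomial in $s$ of degree $O(d)$. Take the ellipse around $[0,s^*]$ with $\lambda=1+1/d$. The first result, applied to $\Lambda\circ\chi_E-\gamma\tau_k^v$, shows that the same estimate holds throughout $\mathcal E$. It also shows that all coefficients of $\Phi$ in its last variable are $O(1)$ on $\mathcal E$.

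The roots of $\Phi$ are therefore simple on the simply connected set $\mathcal E$, and by Cauchy's root bound they have modulus at most $e^{O(\sqrt k)}$. Each root is a holomorphic function of $s$. Being continuous, $\psi$ coincides with one of them along the path. The second result, with $m=kd$, gives an approximation error of at most $2d\,e^{O(\sqrt k)}2^{-k}\le e^{-k/2}$ for large $k$. ∎
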